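# Exact and source-wise posterior rates in Bayesian block independent component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study independent component analysis when the sources form independent blocks, and the blocks, the unmixing matrix and the smoothness levels are all unknown. For blocks of bounded sizes $d_j$ and smoothness $\alpha_j$ in total dimension $d$, the minimax squared Hellinger risk for the joint density is shown to be of exact order $\min\{1,\sum_j n^{-2\alpha_j/(2\alpha_j+d_j)}+d^2\log n/n\}$. A random series prior that does not depend on $n$ attains this rate adaptively, with constants free of $d$. When the sources are irreducible, a non-local version of the prior also recovers the number of blocks, their sizes and their subspaces. Under explicit smoothness and moment conditions, it recovers each source density at that source's own rate, which can be polynomially faster than the joint rate.

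**Keywords and phrases:** Adaptive estimation, block structure, independent component analysis, minimax rate, non-local prior, posterior contraction.

## 1. Introduction

In independent component analysis (ICA) one observes $n$ independent copies of a vector $X\in\mathbb R^d$ such that

$$S=AX \tag{1}$$

has independent coordinates for an unknown invertible matrix $A$ (Comon, 1994). Block ICA requires only that the coordinates of $S$ fall into independent groups (Cardoso, 1998).

The frequentist theory is most complete for scalar sources and fixed $d$; see Samarov and Tsybakov (2004), Chen and Bickel (2006) and Samworth and Yuan (2012). Lepski (2013) adapts to unknown blocks in known coordinates, and Lepski and Rebelles (2020) adapt to an unknown rotation of the plane. For growing $d$, Auddy and Yuan (2023) find the minimax rate for the unmixing directions under a kurtosis condition. Kubal, Campbell and Robeva (2024) bound the sample complexity for log-concave densities with orthogonal independent components.

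The closest work is that of Shen, Ning and Yuan (2016), who put priors on the blocks, the matrix and the source densities. For fixed $d$, their Theorem 1 gives contraction of the joint density at the rate $\max_j(\log n/n)^{\alpha_j/(2\alpha_j+d_j)}$ in its most favourable case. This rate is set by the hardest block. They leave open whether the posterior is consistent for the block structure or for the source densities. For unstructured density estimation, adaptive priors without logarithmic loss are known (Huang, 2004; Ghosal, Lember and van der Vaart, 2008; Gao and Zhou, 2016).

Using a different random series prior, we strengthen the theorem of Shen, Ning and Yuan in three directions.

1. We obtain the exact rate for the joint density in every dimension, without identifiability conditions. The source densities cost no logarithm. The matrix costs $d^2\log n/n$, and a lower bound shows that this logarithm is necessary.
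2. We prove posterior consistency for the block structure and the source densities.
3. We show that the hardest block need not govern the others. For instance, if $d$ is fixed and $\alpha_j\ge d_j$ for all $j$, then under regularity conditions the posterior of the $j$th source density contracts at the rate $n^{-\alpha_j/(2\alpha_j+d_j)}$, as if that source were observed directly.

Section 2 describes the model and the priors, and Section 3 states the results. Section 4 gives examples and Section 5 discusses limitations. The Appendix contains all proofs.

## 2. Method

### 2.1. Statistical setting

Fix integers $K\ge1$ and $q\ge2$, which bound the block sizes and the smoothness, and a number $L\ge2$. For fixed $d$ one may take $K=d$. Unless stated otherwise, the positive constants $c,C,M$ depend only on $(K,q,L)$. We assume $n\ge3$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The Hellinger distance is $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$; for random vectors it refers to their laws. For $I\subset\{1,\dots,d\}$, the matrix $E_I$ selects the coordinates in $I$, and $A_I=E_IA$.

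The parameter $\theta=(\mathcal I,A,(g_I)_{I\in\mathcal I})$ consists of a partition of $\{1,\dots,d\}$, an invertible matrix and block densities. The observations $X^{(1)},\dots,X^{(n)}$ are modelled as i.i.d. with density

$$p_\theta(x)=|\det A|\prod_{I\in\mathcal I}g_I(A_Ix).$$

On $\mathbb R^k$, let $\omega$ be the product of $k$ standard Cauchy densities. Let $H:\mathbb R^k\to(0,1)^k$ apply the Cauchy distribution function to each coordinate. Let $\|f\|_\alpha$ be the Hölder norm on $[0,1]^k$; for integer $\alpha$ it requires Lipschitz derivatives of order $\alpha-1$. The class $\mathcal G_k(\alpha,L)$ consists of the densities

$$g=\omega\,(f\circ H)^2\quad\text{or}\quad g=\omega\,(f\circ H)^2\,1_{[0,1]^k},\qquad \|f\|_\alpha\le L. \tag{2}$$

For suitable $L$, the second form includes every density on the unit cube that is $\alpha$-Hölder and bounded away from zero there. This is the setting of Theorem 1 of Shen, Ning and Yuan (2016). The first form allows zeros and unbounded support. It includes every density whose square root has local $\alpha$-Hölder norms decaying faster than all powers.

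### 2.2. Prior construction

Let $\psi_1,\psi_2,\dots$ be the orthonormal basis of $L^2[0,1]^k$ built from the wavelets of Cohen, Daubechies and Vial (1993), with regularity above $q$, listed by increasing resolution. We use the following standard facts (Giné and Nickl, 2016, Section 4.3). If $1/L\le\alpha\le q$ and $\|f\|_\alpha\le L$, then

$$\begin{gathered}|\langle f,\psi_m\rangle|\le Cm^{-1/2-\alpha/k},\qquad \Big\|f-\sum_{m\le N}\langle f,\psi_m\rangle\psi_m\Big\|_\infty\le CN^{-\alpha/k},\\ \Big\|\sum_{m\le N}|\psi_m|\Big\|_\infty\le CN^{1/2},\qquad \|\nabla\psi_m\|_\infty\le Cm^{3/2}.\end{gathered}\tag{3}$$

The prior $\Pi$ has three layers.

**(A1) Partition.** $\mathcal I$ is uniform over the partitions whose blocks have at most $K$ elements.

**(A2) Matrix.** Independently of $\mathcal I$, the entries of $A$ are i.i.d. standard normal.

**(A3) Source densities.** Given $(\mathcal I,A)$, the block densities are independent. A block of size $k$ has density

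$$\gamma=\omega\,\frac{1+(v\circ H)^2}{1+\|v\|_2^2},\qquad v=\chi\,N^{-1/2}\sum_{m\le N}z_m\psi_m .$$

Here $N\ge1$, and the $z_m$ are integers with $|z_m|\le N^{q+1}$. The function $\chi$ is either $1$ or the cutoff $(1-N^{2q}\operatorname{dist}(\cdot,\mathcal C))_+$, where $\mathcal C=H([0,1]^k)$. Identifying $\gamma$ with $(N,z,\chi)$, we give it probability

$$\Pi_k(\gamma)\propto e^{-4N}\prod_{m\le N}(1+|z_m|)^{-4}.$$

Call a law on $\mathbb R^k$ *decomposable* if, after an invertible linear map, it is a product of two laws of positive dimension. Let $\rho(g)$ be the Hellinger distance from $g$ to the decomposable densities. It is invariant under invertible affine maps. Merging two true blocks still gives a correct model, so to select the finest structure we use a non-local prior in the sense of Johnson and Rossell (2010).

**(A4) Non-local version.** Set $d\Pi^*\propto w\,d\Pi$, where $w(\theta)=\prod_{I:|I|\ge2}\exp(-e^{1/\rho(g_I)})$.

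Neither prior depends on $n$, $L$ or the true smoothness. They coincide when $K=1$. Their posteriors are denoted by $\Pi_n$ and $\Pi_n^*$.

## 3. Main results

### 3.1. Identifiability and stability

Call a law *irreducible* if it is neither decomposable nor Gaussian. Uniqueness of factorizations into such blocks was studied by Theis (2006) and Gutch and Theis (2012). We need a quantitative version that allows the competing model to have different blocks.

**Lemma 1.** *Let $\mathcal K$ be a weakly compact set of irreducible laws of dimension at most $K$, with nonsingular covariances and uniformly bounded fourth moments. There are $c,C>0$, depending only on $\mathcal K$, with the following property.*

*Let $S\in\mathbb R^d$ have independent blocks with laws in $\mathcal K$, and let $\epsilon=h(S,Y)\le c$. Suppose that the vectors $W_IY$, $I\in\mathcal I$, are independent for an invertible $W$ and a partition $\mathcal I$. Then there is a partition $\{J(I):I\in\mathcal I\}$ of $\{1,\dots,d\}$ into unions of blocks of $S$, with $|J(I)|=|I|$, such that*

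$$W_I=B_I(E_{J(I)}+G_I),\qquad G_IE_{J(I)}^T=0,\qquad \sum_I\|G_I\|_F^2\le C\epsilon^2,$$

*where each $B_I$ is invertible.*

Related results for scalar sources appear in Mahvari and Kramer (2024) and, for affine images of a cube, in Jia, Kothari and Vempala (2023).

### 3.2. Posterior contraction rate for the joint density

We impose two conditions on the truth.

**(B1) True model.** The density is $p_0(x)=|\det A_0|\prod_{j=1}^{t_0}g_j^0(E_{I_j^0}A_0x)$ for a partition $\{I_1^0,\dots,I_{t_0}^0\}$. Here $d_j=|I_j^0|\le K$ and $g_j^0\in\mathcal G_{d_j}(\alpha_j,L)$, with $1/L\le\alpha_j\le q$.

**(B2) Matrix.** $\|A_0\|\le L\sqrt d$ and $\|A_0^{-1}\|\le n^L$.

Every fixed invertible matrix satisfies (B2) for large $L$. Write $S=A_0X$ and $S_j=E_{I_j^0}S$, and put

$$\epsilon_{n,j}=n^{-\alpha_j/(2\alpha_j+d_j)},\qquad \epsilon_n^2=\sum_{j=1}^{t_0}\epsilon_{n,j}^2+\frac{d^2\log n}{n}.$$

**Theorem 1.** (Upper bound) *Under (B1)–(B2), for all $n$ and $d$,*

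$$\mathbb E_0\,\Pi_n\{h(p_\theta,p_0)>M\epsilon_n\}\le Cn^{-2}.$$

For a fixed $p_0$, the Borel–Cantelli lemma gives almost sure contraction at the rate $\max_j\epsilon_{n,j}$, with no logarithmic factor. The next theorem shows that both terms of $\epsilon_n^2$ are sharp.

**Theorem 2.** (Minimax rate) *There is $L_0=L_0(K,q)$ such that the following holds for $L\ge L_0$. Fix any $n$, $d$, partition and smoothness levels as in (B1). Let $\mathcal P$ be the corresponding set of densities satisfying (B1)–(B2). Then*

$$c\min(1,\epsilon_n^2)\le\inf_{\hat p}\sup_{p_0\in\mathcal P}\mathbb E_0h^2(\hat p,p_0)\le C\min(1,\epsilon_n^2).$$

*The posterior mean under $\Pi$ attains the upper bound.*

Counting the entries of $A$ would suggest a cost of $d^2/n$. The extra logarithm comes from nearly Gaussian sources with small, rapid oscillations, whose directions must be located to a polynomially small error.

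### 3.3. Posterior contraction for the block structure and the sources

We use two further conditions.

**(C1)** For every $j$, $\mathbb E|S_j|^4\le L$, and $g_j^0$ is at Hellinger distance at least $1/L$ from all Gaussian and all decomposable densities.

**(C2)** For every $j$, $\mathbb ES_j=0$, $\mathbb E|S_j|^{2K+2}\le L$, and $g_j^0$ has the first form in (2) with $f\ge0$.

A fixed truth with irreducible sources and finite fourth moments satisfies (C1) for some $L$. Indeed, the Gaussian laws are weakly closed, and Lemma 1 applied to a single block gives $\rho(g_j^0)>0$.

**Theorem 3.** (Structure and source-wise rates) *Assume (B1), (B2), (C1) and $\epsilon_n\le(\log n)^{-2L}$. There is a set $\Theta_n$ with $\mathbb E_0\Pi_n^*(\Theta_n^c)\le Cn^{-2}$ on which $h(p_\theta,p_0)\le M\epsilon_n$ and the following hold.*

*(i) The partition has exactly $t_0$ blocks. They can be labelled $I_1,\dots,I_{t_0}$ so that $|I_j|=d_j$ and, with invertible matrices $B_j$,*

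$$A_{I_j}X=B_j(S_j+G_jS),\qquad \sum_j\|G_j\|_F^2\le M\epsilon_n^2.$$

*(ii) Each rescaled density $\tilde g_j(s)=|\det B_j|\,g_{I_j}(B_js)$ is within Hellinger distance $M\epsilon_n^{1/L}$ of a translate of $g_j^0$.*

*(iii) If (C2) also holds, then for every $j$,*

$$h^2(\tilde g_j,g_j^0)\le M\Big(\epsilon_{n,j}^2+\frac{d\log n}{n}+\epsilon_n^{2\min(\alpha_j,2)}\Big). \tag{4}$$

The labels and the matrices $B_j$ are the usual indeterminacies of the model. The other sources enter (4) only through its last term.

**Corollary 1.** *Fix $d$ and a truth satisfying (B1), (B2), (C1) and (C2).*

*(a) If $\alpha_l\ge d_l$ for all $l$, then every $\tilde g_j$ contracts at the rate $n^{-\alpha_j/(2\alpha_j+d_j)}$.*

*(b) If $\alpha_l\ge d_l/2$ for all $l$, the same holds for every $j$ with $\alpha_j\ge2$.*

## 4. Examples

First take two scalar sources with smoothness levels $1$ and $4$, satisfying (C1)–(C2). The joint density contracts at the rate $n^{-1/3}$. By Corollary 1, the same posterior recovers the second source density at the rate $n^{-4/9}$.

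Next take $d$ scalar sources with common smoothness $\alpha\ge1/2$. The minimax squared risk has order

$$\min\{1,\;dn^{-2\alpha/(2\alpha+1)}+d^2\log n/n\}.$$

Uniformly consistent estimation is therefore possible if and only if $d=o(\sqrt{n/\log n})$. The matrix term dominates once $d\log n\ge n^{1/(2\alpha+1)}$. In that range, under the conditions of Theorem 3, the root mean square error of the directions is $O(\sqrt{d\log n/n})$. This is within $\sqrt{\log n}$ of the order found by Auddy and Yuan (2023), and it needs no kurtosis condition.

## 5. Discussion

The results concern the priors of Section 2.2. They do not show that the spline or Dirichlet mixture priors of Shen, Ning and Yuan (2016) achieve the same rates. We also make no computational claim, and evaluating $\rho$ may be costly.

Three questions remain open. For fixed $d$, the bound in Theorem 3(i) is slower than the root-$n$ rate of frequentist estimators. We do not know whether the last term of (4) is necessary when some blocks are very rough. Finally, the logarithmic lower bound uses nearly Gaussian sources, so the minimax rate under (C1) may be smaller than the rate in Theorem 2.

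## Appendix: Proofs

Constants may change from line to line. For a random vector $Z$, put $\|Z\|_m=(\mathbb E|Z|^m)^{1/m}$. The Cauchy–Schwarz inequality gives

$$|\mathbb E\Phi(Z)-\mathbb E\Phi(Z')|\le h(Z,Z')\{\|\Phi(Z)\|_2+\|\Phi(Z')\|_2\}. \tag{5}$$

Suppose $S$ has independent centred blocks with bounded $m$th moments, where $m\ge2$. The Marcinkiewicz–Zygmund inequality for each row of a matrix $\Gamma$, followed by Minkowski's inequality, gives

$$\|\Gamma S\|_m\le C\|\Gamma\|_F. \tag{6}$$

**Proof of Lemma 1.** In this proof, constants depend only on $\mathcal K$. Put $D_J=E_J^TE_J$. Steps 1–4 prove the following claim: if $R^2=R$ and $RY$ is independent of $(\mathrm{Id}-R)Y$, then

$$\|R-D_J\|_F\le C\epsilon\quad\text{for some union }J\text{ of blocks of }S. \tag{7}$$

For (7) we may assume that each block $S_j$ has mean zero and identity covariance. Indeed, standardization is continuous on $\mathcal K$. It conjugates $R$ by a block diagonal matrix of bounded condition number, which commutes with $D_J$. Subscripts $j,l$ below refer to the blocks of $S$.

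*Step 1: an approximate symmetry.* Let $T=2R-\mathrm{Id}$, so that $T^2=\mathrm{Id}$. Let $S',Y'$ be independent copies of $S,Y$. Exchanging $(\mathrm{Id}-R)Y$ and $(\mathrm{Id}-R)Y'$ shows that $(Y+Y',T(Y-Y'))$ has the law of $(Y+Y',Y-Y')$. With $U=S+S'$ and $V=S-S'$, it follows that

$$h\big((U,TV),(U,V)\big)\le2\sqrt2\,\epsilon. \tag{8}$$

Apply (5) and (6) to $(u\cdot TV)^2$ and $(u\cdot V)^2$ for a unit vector $u$. This gives $\big||T^Tu|^2-1\big|\le C\epsilon(1+|T^Tu|^2)$. For small $\epsilon$ we conclude that

$$\|TT^T-\mathrm{Id}\|\le C\epsilon,\qquad\|T\|\le2,\qquad\|T^T-T\|\le C\epsilon. \tag{9}$$

The last bound uses $T^T-T=T(TT^T-\mathrm{Id})$.

*Step 2: the diagonal blocks.* We show that $\min_{\sigma=\pm1}\|T_{jj}-\sigma\,\mathrm{Id}\|\to0$ as $\epsilon\to0$, uniformly in $d$, $j$, $R$ and the laws.

We have $(TV)_j=T_{jj}V_j+\xi$, where $\xi$ is centred, independent of $(U_j,V_j)$, and has bounded fourth moment. Suppose the assertion fails, and pass to a subsequence in (8). We obtain a law $\mu\in\mathcal K$ and a symmetric matrix $Q\ne\pm\mathrm{Id}$ such that

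$$(U,V)\overset d=(U,QV+\xi). \tag{10}$$

In this step, $U$ and $V$ are formed from independent $S,S'\sim\mu$, and $\xi$ is centred and independent of them. Comparing covariances gives $\operatorname{Cov}\xi=2(\mathrm{Id}-Q^2)$.

If $Q^2=\mathrm{Id}$, then $\xi=0$. With the nontrivial projection $P=(\mathrm{Id}+Q)/2$, equation (10) gives $S\overset d=PS+(\mathrm{Id}-P)S'$. So $\mu$ is decomposable, a contradiction.

Otherwise, let $\mathcal H_0\neq\{0\}$ be the span of the eigenvectors of $Q$ with eigenvalues in $(-1,1)$. Let $\mathcal H_1=\mathcal H_0^\perp$. Then $\xi\in\mathcal H_0$ almost surely, and $Q^2=\mathrm{Id}$ on $\mathcal H_1$. The characteristic function of $(U,V)$ is $\Psi(a,b)=\hat\mu(a+b)\hat\mu(a-b)$, and (10) reads $\Psi(a,b)=\Psi(a,Qb)\,\mathbb Ee^{ib\cdot\xi}$. Iterating $2m$ times and letting $m\to\infty$ gives

$$\Psi(a,b_0+b_1)=\Psi(a,b_1)\,\kappa(b_0),\qquad b_0\in\mathcal H_0,\ b_1\in\mathcal H_1.$$

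The infinite product $\kappa(b_0)$ converges because $Q^mb_0$ decays geometrically. Taking $a=b_1=0$ shows that $\kappa(b_0)=|\hat\mu(b_0)|^2$.

Taking $b_1=0$ shows that $b_0\cdot V$ is independent of $U$. The Kac–Bernstein theorem states that independent real variables with independent sum and difference are Gaussian (Kagan, Linnik and Rao, 1973). Hence $\hat\mu(b_0)=e^{-|b_0|^2/2}$. Finally, taking $a=b_1$ gives

$$\hat\mu(2b_1+b_0)=\hat\mu(2b_1)e^{-|b_0|^2/2}.$$

So $\mu$ is Gaussian or decomposable, again a contradiction.

*Step 3: test functions.* For each $\mu\in\mathcal K$, of dimension $k$, we construct $\varphi:\mathbb R^k\to\mathbb R^k$ such that, for $S\sim\mu$,

$$\mathbb E\varphi(S)=0,\qquad\mathbb E\nabla\varphi(S)=0,\qquad\mathbb E\varphi(S)S^T=\mathrm{Id}. \tag{11}$$

Here $\nabla\varphi$ is the Jacobian matrix. The value $\varphi(0)$ and the first two derivatives of $\varphi$ will be bounded by $C$.

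The linear map $\zeta\mapsto\mathbb E\{S\zeta(S)-\nabla\zeta(S)\}$ from real trigonometric polynomials, with arbitrary frequencies, to $\mathbb R^k$ is onto. Otherwise some unit vector $e$ satisfies $\partial_e\hat\mu(a)=-(e\cdot a)\hat\mu(a)$ for all $a$. Then $\hat\mu(a+se)=\hat\mu(a)e^{-s^2/2}$ for $a\perp e$, contradicting irreducibility.

Thus some vector $\zeta$ of such polynomials has $\mathbb E\{\zeta(S)S^T-\nabla\zeta(S)\}=\mathrm{Id}$. Take $\varphi(s)=\zeta(s)-\mathbb E\zeta-(\mathbb E\nabla\zeta)s$. For laws near $\mu$, the same $\zeta$ works after multiplication by a matrix of norm at most 2. A finite cover of $\mathcal K$ gives uniform bounds.

*Step 4: the Frobenius bound.* Return to the full vector $S$. Let $\Sigma=\operatorname{diag}(\sigma_j\mathrm{Id})$ carry the signs from Step 2, and define

$$D_J=(\mathrm{Id}+\Sigma)/2,\qquad\Delta=R-D_J,\qquad F=\Delta\Sigma=(T\Sigma-\mathrm{Id})/2.$$

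Put $x=\|F\|_F=\|\Delta\|_F$, and note that $\|F\|\le3/2$. Let $r_j$ and $c_j$ be the Frobenius norms of the $j$th block row and block column of $F$.

Given $\eta>0$, Step 2 and (9) give $\max_jr_j\le\eta$ for small $\epsilon$. The identity $(\Sigma+2\Delta)^2=\mathrm{Id}$ gives $\sigma_j\Delta_{jj}=-(\Delta^2)_{jj}$. Hence $\|F_{jj}\|_F\le\eta c_j$.

Since $(U,\Sigma V)\overset d=(U,V)$, inequality (8) shows that

$$Z=(U+T\Sigma V)/2=S+FV\quad\text{satisfies}\quad h(Z,S)\le3\epsilon.$$

Stack the functions from Step 3 as $\varphi(s)=(\varphi_j(s_j))_j$. We test with

$$\Phi(s)=\varphi(s)^TF^Ts-\operatorname{tr}F,$$

a combination of estimating functions of the kind used by Amari and Cardoso (1997).

For any matrix $\Gamma$, the form $\varphi(S)^T\Gamma S$ has mean $\operatorname{tr}\Gamma$. Its variance is at most $C\|\Gamma\|_F^2$, because terms indexed by different unordered pairs of blocks are uncorrelated. The form $\varphi(S)^T\Gamma S'$ is centred and satisfies the same variance bound. In particular, $\mathbb E\Phi(S)=0$ and $\|\Phi(S)\|_2\le Cx$.

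Put $\Xi=F^TZ$ and write $\Phi(Z)=\Phi_1+\Phi_2$, where

$$\Phi_1=\varphi(S)^T\Xi-\operatorname{tr}F,\qquad\Phi_2=\{\varphi(Z)-\varphi(S)\}^T\Xi.$$

Since $Z=(\mathrm{Id}+F)S-FS'$, the term $\Phi_1$ has mean $x^2$ and variance at most $Cx^2$. By (6), $\|\Phi_2\|_2\le C\|FV\|_4\|\Xi\|_4\le Cx^2$.

To bound $\mathbb E\Phi_2$, expand each $\varphi_j$ to first order. The remainders contribute at most $C\sum_jr_j^2c_j\le C\eta x^2$. In the linear term $\mathbb E\,\Xi_j^T\nabla\varphi_j(S_j)(FV)_j$, write

$$(FV)_j=F_{jj}S_j+\xi,\qquad\Xi_j=\Gamma_jS_j+\xi'.$$

Here $(\xi,\xi')$ is centred and independent of $S_j$, and $\|\Gamma_j\|_F\le Cc_j$. The mixed terms vanish by centring, and the term containing both $\xi$ and $\xi'$ vanishes by (11). What remains is at most $Cc_j\|F_{jj}\|_F\le C\eta c_j^2$ in absolute value. Hence $|\mathbb E\Phi_2|\le C\eta x^2$.

Now (5) gives $(1-C\eta)x^2\le C\epsilon(x+x^2)$. Choosing $\eta$ and then $c$ small proves (7).

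*Step 5: all blocks together.* Work in the original coordinates. Put $R_I=W^{-1}D_IW$, and apply (7) to every sum of the $R_I$ over a subset of $\mathcal I$. Take $c$ so small that $C\epsilon<1/3$.

An integer matrix of Frobenius norm below 1 is zero. Hence the resulting projections $D_J$ are additive over disjoint subsets of $\mathcal I$, and the sets $J(I)$ form a partition. With $\Delta_I=R_I-D_{J(I)}$, we get $\|\sum_I\pm\Delta_I\|_F\le2C\epsilon$ for all choices of signs. Averaging the square over the signs gives $\sum_I\|\Delta_I\|_F^2\le4C^2\epsilon^2$.

For $J=J(I)$, set

$$Q_I=\mathrm{Id}+E_J\Delta_IE_J^T,\qquad G_I=Q_I^{-1}E_J\Delta_I(\mathrm{Id}-D_J).$$

Then $\|G_I\|_F\le2\|\Delta_I\|_F$ and $G_IE_J^T=0$. Moreover,

$$E_J+G_I=Q_I^{-1}E_JR_I=(Q_I^{-1}E_JW^{-1}E_I^T)W_I.$$

The left side has rank $|J|$, so $|J(I)|\le|I|$. Summing over $I$ forces equality. The factor in parentheses is therefore invertible, and $B_I$ is its inverse. ∎

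We next record three properties of the prior (A3):

$$\sum_\gamma\Pi_k(\gamma)^{1/2}\le C,\qquad\Pi_k(N>x)\le Ce^{-3x},\qquad\operatorname{Lip}(\log\gamma)\le CN^C. \tag{12}$$

The first two follow from $\sum_{z\in\mathbb Z}(1+|z|)^{-2}<e$. The third follows from (3), the bound on $z_m$, and the Lipschitz continuity of $\log\omega$, $H$ and $v\mapsto\log(1+v^2)$.

The next lemma adapts the upper bracket device of Ghosal, Ghosh and van der Vaart (2000).

**Lemma 2.** *Let $\|f\|_\alpha\le L$ with $1/L\le\alpha\le q$, and let $\bar f$ be $|f|$ or $|f|1_{\mathcal C}$. Suppose $N^{-\alpha/k}\le\eta\le1$. There is a density $\gamma$ with $N$ terms and $\Pi_k(\gamma)\ge e^{-CN}$ such that*

$$h^2(g,\gamma)\le\int g^2/\gamma-1\le C\eta^2$$

*for every density $g=\omega(u\circ H)^2$ with $u\ge0$ and $\|u-\bar f\|_\infty\le\eta$.*

*Proof.* Obtain $z_m$ by rounding $N^{1/2}\langle f,\psi_m\rangle/(L\eta)$ toward zero. Then $|z_m|\le N^{q+1}$, and (3) also gives $|z_m|\le C(N/m)^{q+1/2}$. Since $\sum_{m\le N}\log(N/m)\le N$, the prior bound follows.

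Take $\chi=1$ if $\bar f=|f|$, and take the cutoff otherwise. By (3), the function $\tilde f=L\eta N^{-1/2}\sum_mz_m\psi_m$ satisfies $\|\tilde f-f\|_\infty\le C\eta$. Put $b=(L^2\eta^2+\chi^2\tilde f^2)^{1/2}$ and $\bar b=b/\|b\|_2$, so that $\gamma=\omega(\bar b\circ H)^2$.

We have $u\le\chi|\tilde f|+C\eta\le Cb$ and $\|b\|_2\le C$, so $u\le C\bar b$. The transition layer of the cutoff has volume at most $CN^{-2q}\le C\eta^2$. Since $\|u\|_2=1$, this gives $\|\bar b-u\|_2\le2\|b-u\|_2\le C\eta$. Therefore

$$\int g^2/\gamma-1=\int(u-\bar b)^2(1+u/\bar b)^2\le C\eta^2,$$

and the middle expression is at least $h^2(g,\gamma)$. ∎

For a density $\gamma$ and an invertible matrix $B$, write $\gamma_B(y)=|\det B|\gamma(By)$. The following bound uses square-root summability, as in Barron and Cover (1991) and Walker (2004).

**Lemma 3.** *Let $Y_1,\dots,Y_n$ be i.i.d. with density $p$ on $\mathbb R^D$, and let $a\ge1$ and $r>0$. Consider countably many densities $\gamma$ with $\operatorname{Lip}(\log\gamma)\le n^a$ and weights $\lambda(\gamma)\ge0$. Outside an event of probability at most $n^{C_aD^2}e^{-nr^2/4}\sum_\gamma\lambda(\gamma)^{1/2}$, the condition $\max_i|Y_i|\le n^a$ implies*

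$$\sum_\gamma\lambda(\gamma)\sup\Big\{\prod_i\frac{\gamma_B}{p}(Y_i):\|B\|_F\le n^a,\ h(\gamma_B,p)>r\Big\}\le e^{-nr^2/2}.$$

*Proof.* Partition the ball $\|B\|_F\le n^a$ into at most $n^{C_aD^2}$ cells of diameter at most $n^{-2a-1}$. For each $\gamma$ and each cell containing an admissible matrix, choose an admissible $B^*$ in that cell. Choose it so that $|\det B^*|^n$ is at least half the supremum over the admissible matrices in the cell.

If $\max_i|Y_i|\le n^a$, every admissible $B$ in the cell satisfies $\prod_i\gamma_B(Y_i)\le2e\prod_i\gamma_{B^*}(Y_i)$. The sum in the lemma is then at most

$$\mathcal N=2e\sum_{\gamma,\,\mathrm{cells}}\lambda(\gamma)\prod_i(\gamma_{B^*}/p)(Y_i).$$

The square root of each product has expectation at most $(1-r^2/2)^n\le e^{-nr^2/2}$. Use subadditivity of the square root and apply Markov's inequality to $\mathcal N^{1/2}$. ∎

For a positive density $\gamma$, Markov's inequality also gives

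$$\mathbb P\Big\{\prod_i(\gamma/p)(Y_i)\le e^{-x}\Big\}\le e^{-x}\Big(\int p^2/\gamma\Big)^n. \tag{13}$$

**Proof of Theorem 1.** We may assume that $n$ is large and $\epsilon_n\le1$, so that $d\le n$. Put $\Lambda_n(\theta)=\prod_i(p_\theta/p_0)(X^{(i)})$.

Each coordinate of $S$ has density at most $L^2$ times the Cauchy density. Hence the event $\Omega$ that all coordinates of all $S^{(i)}=A_0X^{(i)}$ are bounded by $n^4$ has probability at least $1-L^2n^{-2}$. On $\Omega$, we have $|X^{(i)}|\le n^{L+5}$.

*The denominator.* Apply Lemma 2 to $g_j^0$, with $\eta=\epsilon_{n,j}$ and $N_j=\lceil n\epsilon_{n,j}^2\rceil$. Let $\theta^*$ consist of the true partition, the matrix $A_0$ and the resulting densities $\gamma_j$. Then $\int p_0^2/p_{\theta^*}\le e^{C\epsilon_n^2}$. By (13), $\Lambda_n(\theta^*)\ge e^{-Cn\epsilon_n^2}$ with probability at least $1-n^{-2}$.

Take a large constant $a$, and replace $A_0$ in $\theta^*$ by any $A$ with $\|A-A_0\|_F\le n^{-a}$. By (12) and (B2), this changes the log-likelihood by at most 1 on $\Omega$. Since $\|A_0\|_F\le Ld$, these matrices have prior mass at least $n^{-Cd^2}$. The true partition has mass at least $d^{-d}$, and the $\gamma_j$ have joint mass at least $e^{-C\sum_jN_j}$. Therefore, with probability at least $1-Cn^{-2}$,

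$$\int\Lambda_n\,d\Pi\ge e^{-C_1n\epsilon_n^2}\ge e^{-C_1n}. \tag{14}$$

*The numerator.* Let $\mathcal F_n$ be the set where $\|A\|_F\le n^2$ and every block has $N\le n^2$. Gaussian tails and (12) give $\Pi(\mathcal F_n^c)\le e^{-n^2}$. By Fubini's theorem and (14), $\mathbb E_0\Pi_n(\mathcal F_n^c)\le Cn^{-2}$.

On $\mathcal F_n$, apply Lemma 3 with $D=d$ and $r=M\epsilon_n$ to the product densities $\prod_Ig_I(E_Is)$, weighted by their prior probabilities. By (12), the square roots of the weights sum to at most $(Cd)^d$. On $\Omega$, outside an event of probability $n^{Cd^2}e^{-M^2n\epsilon_n^2/4}$, we obtain

$$\int_{\mathcal F_n\cap\{h(p_\theta,p_0)>M\epsilon_n\}}\Lambda_n\,d\Pi\le e^{-M^2n\epsilon_n^2/2}.$$

Since $n\epsilon_n^2\ge d^2\log n$, division by (14) proves the theorem for large $M$. ∎

**Proof of Theorem 2.** The upper bound follows from Theorem 1 and the convexity of $h^2$.

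For the lower bound we use the following form of Fano's inequality (see Tsybakov, 2009, Chapter 2). Suppose $\mathsf M\ge4$ members of $\mathcal P$ have pairwise squared Hellinger distances at least $s$. Suppose their Kullback–Leibler divergences from one common density are at most $(\log\mathsf M)/(4n)$. Then the minimax risk is at least $s/16$. Below, $\kappa>0$ is a sufficiently small constant.

*The source densities.* Take $A_0=\mathrm{Id}$ and $m_j=\lceil16n^{1/(2\alpha_j+d_j)}\rceil$. For each $k\le K$, fix $b_k\in C_c^\infty((0,1)^k)$ with $\int b_k=0$ and $\int b_k^2=1$. Use the first form of (2), with

$$f_j^2(u)=1+\kappa n^{-1/2}\sum_{\nu\in\{0,\dots,m_j-1\}^{d_j}}\sigma_{j\nu}\,m_j^{d_j/2}b_{d_j}(m_ju-\nu),\qquad\sigma_{j\nu}\in\{0,1\}.$$

The perturbation has $\alpha_j$-Hölder norm at most $C\kappa$, so these densities belong to the class.

Let $\bar N=\sum_jm_j^{d_j}$. The Varshamov–Gilbert bound supplies at least $2^{\bar N/8}$ vectors $\sigma$ at mutual Hamming distances at least $\bar N/8$. Each resulting density has divergence at most $\kappa^2\bar N/n$ from the product Cauchy density. For any two of them, the squared Hellinger distances of the blocks sum to at least $c\kappa^2\bar N/n$. Hellinger affinities multiply, so the joint squared distance is at least $c\min(1,\kappa^2\bar N/n)$. Fano's inequality gives the lower bound $c\min(1,\sum_j\epsilon_{n,j}^2)$. This suffices when $d=1$.

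*The matrix.* Let $d\ge2$, and put

$$\delta^2=\kappa\min(d\log n/n,\,1/d),\qquad\lambda=\delta^{-1/q}.$$

Then $d\delta^2\le\kappa$ and $\lambda^{2q}\ge\kappa^{-1}\max(d,n^{1/4})$.

Give every coordinate of $S$, independently, the density $\phi(s)(1+\delta\sin\lambda s)$, where $\phi$ is standard normal. The derivatives of $(1+\delta\sin\lambda s)^{1/2}$ up to order $q$ are bounded, because $\delta\lambda^q=1$. Gaussian decay absorbs the polynomial factors introduced by $\omega$ and $H^{-1}$. So each block density lies in $\mathcal G_{d_j}(\alpha_j,L_0)$.

For an orthogonal matrix $O$ with rows $o_i$, the density of $X$ is

$$p_O=\phi_d\,(1+\delta T_O+R_O),\qquad T_O(x)=\sum_i\sin(\lambda o_i\cdot x).$$

Here $\phi_d$ is the standard normal density on $\mathbb R^d$, and $R_O$ collects the products of two or more sines. Norms of $T_O$ and $R_O$ are taken under $\phi_d$, where the sines are independent and centred. Thus

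$$\|R_O\|_2\le d\delta^2,\qquad\|T_O\|_2^2\ge0.45\,d,\qquad\|T_O\|_4\le C\sqrt d.$$

The divergence of $p_O$ from $\phi_d$ is at most $d\delta^2$.

Let $m=\lceil d/4\rceil$. Say that $O'$ is *near* $O$ if at least $m$ rows of $O'$ each lie within $3/\lambda$ of a row of $O$. Under $\phi_d$,

$$\mathbb E\sin(a\cdot X)\sin(b\cdot X)=\tfrac12\big(e^{-|a-b|^2/2}-e^{-|a+b|^2/2}\big).$$

Each row of $O'$ is at distance less than $1/\sqrt2$ from at most one row of $O$. If $O'$ is not near $O$, it follows that

$$\langle T_O,T_{O'}\rangle\le\tfrac12\big(d/4+de^{-9/2}+d^2e^{-\lambda^2/4}\big)\le0.2\,d.$$

Hence $\|T_O-T_{O'}\|_2^2\ge d/2$. Hölder's inequality in the form $\|\cdot\|_1\ge\|\cdot\|_2^3/\|\cdot\|_4^2$ now gives

$$2h(p_O,p_{O'})\ge\int|p_O-p_{O'}|\ge c\delta\sqrt d-2d\delta^2\ge c\delta\sqrt d/2. \tag{15}$$

It remains to count matrices. Draw $O'$ from Haar measure. Given at most $m-1$ of its rows, any other row is uniform on a unit sphere of dimension at least $d-m$. It lies within $3/\lambda$ of a given point with conditional probability at most $(6/\lambda)^{d-m}$. Since $m\ge d/4$ and $d-m\ge d/2$,

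$$\mathbb P(O'\text{ is near }O)\le d^{2m}(6/\lambda)^{m(d-m)}\le(96/\lambda)^{m(d-m)}\le\lambda^{-d^2/16}.$$

Greedy selection gives $\mathsf M\ge\lambda^{d^2/16}$ matrices, none of which is near an earlier one. We have $\log\mathsf M\ge d^2\log n/(128q)$, whereas $nd\delta^2\le\kappa d^2\log n$. Fano's inequality and (15) give the lower bound $c\min(1,d^2\log n/n)$. The larger of the two lower bounds proves the theorem. ∎

The last lemma shows that centred leakage from other sources has no first-order effect on a smooth source density.

**Lemma 4.** *Let $g=\omega(f\circ H)^2\in\mathcal G_k(\alpha,L)$ with $f\ge0$, and put $\beta=\min(\alpha,2)$. If $\mathbb E\xi=0$ and $\|\xi\|_{2K+2}\le\tau\le1$, then $g^\xi(x)=\mathbb Eg(x-\xi)$ satisfies*

$$|\sqrt{g^\xi}-\sqrt g|\le C\tau^\beta\sqrt\omega.$$

*Proof.* Fix $x$ and put $u(y)=\{g(x-y)/\omega(x)\}^{1/2}$. The derivatives of $H$ and $\log\omega$ are bounded, so $u$ has $\beta$-Hölder norm at most $C$ on the unit ball. The inequality $1+x_i^2\le2(1+y_i^2)\{1+(x_i-y_i)^2\}$ gives $u(y)\le C(1+|y|)^k$ everywhere.

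Put $a=u(0)$. Let $b=\nabla u(0)$ if $\beta>1$, and $b=0$ otherwise. Then

$$u(y)=a+b\cdot y+r(y),\qquad|r(y)|\le C(|y|^\beta+|y|^{K+1}),$$

and so $\|r(\xi)\|_2\le C\tau^\beta$.

Let $\bar a=a+\tau^\beta$. As in the proof of Glaeser's inequality, $u\ge0$ implies $s|b|\le a+Cs^\beta$ for $0<s\le1$. Taking $s^\beta=\bar a/(L+1)$ gives $|b|\le C\bar a^{1-1/\beta}$. Since $\tau^\beta\le\bar a$ and $\beta\le2$, it follows that $\tau^2|b|^2\le C\tau^\beta\bar a$. Therefore

$$|\mathbb Eu(\xi)^2-a^2|=|2a\,\mathbb Er(\xi)+\mathbb E\{b\cdot\xi+r(\xi)\}^2|\le C\tau^\beta(a+\tau^\beta).$$

Treating the cases $a\ge\tau^\beta$ and $a<\tau^\beta$ separately gives $|\{\mathbb Eu(\xi)^2\}^{1/2}-a|\le C\tau^\beta$. ∎

**Proof of Theorem 3.** We may assume that $n$ is large. In Bayes' formula we use the unnormalized measure $w\,d\Pi\le d\Pi$.

The densities $\gamma_j$ in the proof of Theorem 1 satisfy $h(\gamma_j,g_j^0)\le1/(2L)$. By (C1), $w(\theta^*)\ge e^{-Cd}$. Hence (14), the bound for $\mathcal F_n^c$ and the conclusion of Theorem 1 all remain valid.

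*Parts (i) and (ii).* The source laws allowed by (B1) and (C1) lie in a Hellinger compact set whose members satisfy (C1). This follows from the Arzelà–Ascoli theorem and Fatou's lemma. Thus Lemma 1 applies, with constants depending only on $(K,q,L)$.

If $h(p_\theta,p_0)\le M\epsilon_n$, apply the lemma with $W=AA_0^{-1}$ and with $Y$ distributed as $A_0X$ under $p_\theta$. We obtain

$$A_I=B_I(E_{J(I)}+G_I)A_0,\qquad\sum_I\|G_I\|_F^2\le C_2^2\epsilon_n^2.$$

Every density in (2) with $\alpha\ge1/L$ satisfies $h(g(\cdot-y),g)\le C|y|^{1/L}$. Indeed, $\nabla\sqrt\omega\in L^2$, the function $f\circ H$ is bounded and Hölder, and the indicator contributes at most $C|y|^{1/2}$. The same bound holds for products of at most $K$ such densities.

The vector $\xi=G_I(S-\mathbb ES)$ is independent of $E_{J(I)}S$, and $\mathbb E|\xi|^2\le C\epsilon_n^2$. Convexity of $h^2$ gives

$$h(E_{J(I)}S+\xi,\,E_{J(I)}S)\le C\epsilon_n^{1/L}.$$

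The map $x\mapsto B_I^{-1}A_Ix$ cannot increase Hellinger distance. Hence $(g_I)_{B_I}$ is within $C\epsilon_n^{1/L}$ of a translate of the law of $E_{J(I)}S$.

Suppose some $J(I)$ contains two or more true blocks. That law is then decomposable, so $\rho(g_I)\le C(\log n)^{-2}$ and $w(\theta)\le e^{-n^2}$. By Fubini's theorem and (14), such parameters have expected posterior mass at most $Cn^{-2}$. For all remaining parameters, each $J(I)$ is a single true block. This proves (i) and (ii).

*Part (iii).* We condition on everything except one block's density and its internal linear transformation. The likelihood factors of the other blocks then cancel.

Fix $j$, and write $k=d_j$ and $E=E_{I_j^0}$. Let

$$\mathbb G=\{G\in\mathbb R^{k\times d}:GE^T=0,\ \|G\|_F\le C_2\epsilon_n\}.$$

For fixed $G\in\mathbb G$, the vectors $Y_i^G=(E+G)S^{(i)}$ are i.i.d. with a density $g^G$. Put

$$\eta^2=C_3\big(\epsilon_{n,j}^2+d\log n/n+\epsilon_n^{2\min(\alpha_j,2)}\big),$$

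which tends to zero uniformly under our assumptions. For large $C_3$, inequality (6) and Lemma 4 give $|\sqrt{g^G}-\sqrt{g_j^0}|\le\eta\sqrt\omega$ for all $G\in\mathbb G$. Lemma 2, with $N=N_j$, then supplies a single density $\gamma^*$ such that, for all $G\in\mathbb G$,

$$h(g^G,g_j^0)\le\eta,\qquad\int(g^G)^2/\gamma^*\le1+C\eta^2,\qquad\Pi_k(\gamma^*)\ge e^{-Cn\eta^2}. \tag{16}$$

Taking $G=0$ and using (C1) shows that the factor of $w$ belonging to $\gamma^*$ is at least $c$.

Let $r=M'\eta$ for a large constant $M'$. For $l\le d$, let $I$ be the block of $\mathcal I$ containing $l$. Define $\mathcal E_{jl}\subset\mathcal F_n$ by the conditions

$$|I|=k,\qquad A_I=B(E+G)A_0\ \text{ with }G\in\mathbb G,\qquad h((g_I)_B,g_j^0)>2r.$$

On this set, $B=A_IA_0^{-1}E^T$ satisfies $\|B\|_F\le n^{L+2}$.

When $|I|=k$, the change of variables from $A_I$ to $(B,G)$, with $GE^T=0$, is defined almost everywhere. Given $G$, the prior law $\nu_G$ of $B$ has density proportional to

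$$|\det B|^{d-k}e^{-\|BQ\|_F^2/2},\qquad Q=\{(E+G)A_0A_0^T(E+G)^T\}^{1/2}.$$

For $G\in\mathbb G$, condition (B2) gives $\|Q\|\le2L\sqrt d$ and $\|Q^{-1}\|\le n^L$. The normalizing integral equals

$$(\det Q)^{-d}\int_{\mathbb R^{k\times k}}|\det Z|^{d-k}e^{-\|Z\|_F^2/2}\,dZ.$$

This is at most $n^{Cd}$, by $|\det Z|\le\|Z\|_F^k$ and Gaussian moment bounds. Hence, for any fixed $a\ge2$,

$$\nu_G(\|B-\mathrm{Id}\|_F\le n^{-a})\ge n^{-C_ad}. \tag{17}$$

Now condition the posterior on $\mathcal I$, on $G$, and on the rows and densities of all other blocks. The quantity $|\det A|$ equals $|\det B|$ times a function of the conditioned variables. By (12), (16) and (17), on $\Omega$ the conditional probability of $\mathcal E_{jl}$ is at most

$$e^{Cn\eta^2}\,\frac{\displaystyle\sum_{\gamma:N\le n^2}\Pi_k(\gamma)\sup\Big\{\prod_i\gamma_B(Y_i^G):\|B\|_F\le n^{L+2},\ h(\gamma_B,g_j^0)>2r\Big\}}{\prod_i\gamma^*(Y_i^G)}. \tag{18}$$

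We bound (18) simultaneously for all $G\in\mathbb G$. Take a deterministic net of $\mathbb G$ with mesh $n^{-a'}$ and at most $n^{Cd}$ points. For a large constant $a'$, property (12) shows that moving $G$ to its nearest net point changes every product in (18) by a factor of at most $e$ on $\Omega$.

At a net point $G$, divide the numerator and denominator by $\prod_ig^G(Y_i^G)$. By (16), every density in the supremum is at distance more than $r$ from $g^G$. Lemma 3, with $D=k$, bounds the numerator by $e^{-nr^2/2}$. Inequalities (13) and (16) bound the denominator below by $e^{-nr^2/4}$. Summed over the net, the exceptional probabilities are at most

$$n^{Cd}e^{Cn\eta^2-nr^2/4}.$$

Since $n\eta^2\ge d\log n$, a large $M'$ makes both this probability and (18) at most $n^{-4}$.

Summing over the at most $n^2$ pairs $(j,l)$ and adding $\mathbb P(\Omega^c)$ gives $\mathbb E_0\Pi_n^*(\bigcup_{j,l}\mathcal E_{jl})\le Cn^{-2}$. Remove this union and $\mathcal F_n^c$ from the set obtained for (i) and (ii). On the remaining set, (4) holds for every $j$. ∎

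**Proof of Corollary 1.** The term $d\log n/n$ in (4) is $o(\epsilon_{n,j}^2)$. In case (b), $\epsilon_n=O(n^{-1/4})$, so the last term of (4) is $O(1/n)$ when $\alpha_j\ge2$. This also covers $\alpha_j\ge2$ in case (a). For $\alpha_j<2$ in case (a), we have $\epsilon_n=O(n^{-1/3})$ and $2\alpha_j+d_j\ge3$. Hence $\epsilon_n^{2\alpha_j}=O(\epsilon_{n,j}^2)$. ∎
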